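\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defu}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The probability that many random points of the simplex form a chain in first order stochastic dominance or in the monotone likelihood ratio order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fried showed that two independent uniform points of the $n$-probability simplex are comparable with probability $2/(n+1)$ under first order stochastic dominance, and with probability $2/(n+1)!$ under the monotone likelihood ratio order. We treat $m+1$ points. For stochastic dominance, the probability of pairwise comparability is an explicit product. For the likelihood ratio order we find an asymptotic equivalent when one of $m,n$ is fixed, and the exact exponential constant when both tend to infinity. The constants are given by variational problems and a Gaussian integral. We also determine, up to a factor $e^{O(mnr)}$, the probability that the matrix formed by the points is totally positive of order $r+1$.
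\end{abstract}

\section{Introduction}

Monotonicity theorems for Markov decision processes and their partially observable versions usually assume that all the rows of a transition or observation matrix are ordered, either by first order stochastic dominance or by the monotone likelihood ratio (MLR) order; see \cite{Kri}. Fried \cite{Fri} measured how restrictive these orders are. He proved that two independent uniform points of the $n$-probability simplex are comparable with probability $\frac{2}{n+1}$ in the first order and $\frac{2}{(n+1)!}$ in the second. Later work treats the hazard rate order \cite{Fri2}, stochastic dominance under arbitrary exchangeable densities \cite{CCGO}, and majorization \cite{JKM}. These results concern two points, whereas the assumption on a matrix involves all its rows at once.

We extend both of Fried's theorems to $m+1$ independent uniform points. Under stochastic dominance they are pairwise comparable with probability
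$$(m+1)!\prod_{i=1}^m\binom{n+i}{i}^{-1}$$
(Theorem \ref{thm:s}). This is an easy consequence of the hook length formula. The MLR order is harder, because the symmetry that decides the case of two points is lost. Write the probability of pairwise MLR comparability as $(m+1)!\,R(m,n)$. Then $R(m,n)=R(n,m)$, and our main results (Theorems \ref{thm:fixed} and \ref{thm:both}) are
\begin{align*}
R(m,n)&\sim\kappa_m\frac{\lambda_m^{\,n+1}}{((n+1)!)^m}&&\text{for every fixed $m$, as }n\to\infty,\\
R(m,n)&=\Big(\frac{\Lambda+o(1)}{mn}\Big)^{mn}&&\text{as }\min\{m,n\}\to\infty.
\end{align*}
Here $\kappa_1=\lambda_1=1$ and $7<\Lambda<23$. The constants $\lambda_m$ and $\Lambda$ come from variational problems, and $\kappa_m$ is a Gaussian integral. We do not evaluate $\Lambda$, or $\lambda_m$ and $\kappa_m$ for $m\ge2$, in closed form. An MLR chain is a matrix with positive minors of order two, and Theorem \ref{thm:tp} gives matching upper and lower estimates for minors up to any order, uniformly in all parameters.

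The closest result we know to Theorem \ref{thm:fixed} is due to Deuschel and Zeitouni \cite{DZ}. They showed that independent points in the plane, conditioned to form a chain, concentrate on curves that solve a variational problem. The idea of an optimal curve is theirs. We need it in every dimension, for a density with unbounded support, and with a precision of $1+o(1)$ in the probability. For this we use an exponential change of measure followed by a Gaussian correction, in the spirit of \cite{BR}.

The next section restates the questions in terms of a matrix with independent entries.

\section{Preliminaries}

Throughout, $m$ and $n$ are positive integers and $N=n+1$. Rows are indexed by $0,\ldots,m$ and columns by $0,\ldots,n$. For an array $y$ we write
$$\square y_{ij}=y_{ij}-y_{i-1,j}-y_{i,j-1}+y_{i-1,j-1}.$$

\begin{defu}
Let $\Delta^n=\{x\in[0,\infty)^{n+1}\mid x_0+\cdots+x_n=1\}$. For $x,x'\in\Delta^n$ we write $x\le_s x'$ if $\sum_{l\ge j}x_l\le\sum_{l\ge j}x'_l$ for all $j$, and $x\le_r x'$ if $x'_ix_j\le x_ix'_j$ for all $i<j$. Let $X_0,\ldots,X_m$ be independent uniform points of $\Delta^n$ and put
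$$S(m,n)=P[X_0\le_s\cdots\le_s X_m],\qquad R(m,n)=P[X_0\le_r\cdots\le_r X_m].$$
\end{defu}

The points are exchangeable and almost surely distinct. Hence they are pairwise comparable with probability $(m+1)!\,S(m,n)$ and $(m+1)!\,R(m,n)$, respectively.

Let $E=(E_{ij})$ be an $(m+1)\times(n+1)$ matrix of independent exponential variables of mean one. We realize $X_i$ as the $i$th row of $E$ divided by its sum.

\begin{lem}\label{lem:exp}
Almost surely, $X_0\le_r\cdots\le_rX_m$ if and only if $\square\log E_{ij}>0$ for all $i,j\ge1$. In particular $R(m,n)=R(n,m)$.
\end{lem}
\begin{proof}
The relation $X_{i-1}\le_rX_i$ says that $E_{ij}/E_{i-1,j}$ is nondecreasing in $j$, and ties have probability zero. The resulting condition is invariant under transposition.
\end{proof}

\section{First order stochastic dominance}

We use the hook length formula \cite{FRT} for a rectangle.

\begin{lem}\label{lem:hook}
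The number of ways to fill an $(m+1)\times n$ array with $1,\ldots,(m+1)n$ so that all rows and columns increase is $((m+1)n)!\prod_{i=0}^m\frac{i!}{(n+i)!}$.
\end{lem}

\begin{theorem}\label{thm:s}
For all $m,n\ge1$,
$$P[X_0,\ldots,X_m\textnormal{ are pairwise $\le_s$-comparable}]=(m+1)!\prod_{i=1}^m\binom{n+i}{i}^{-1}.$$
\end{theorem}
\begin{proof}
For $1\le j\le n$ let $T_{ij}$ be the sum of the last $j$ coordinates of $X_i$. The rows of $T$ are independent, and each is distributed as the order statistics of $n$ independent uniform variables on $[0,1]$. Replace the entries of $T$ by their ranks. Each of the $((m+1)n)!/(n!)^{m+1}$ fillings with increasing rows is then equally likely. The points form an increasing chain exactly when the columns increase too. Lemma \ref{lem:hook} gives $S(m,n)=\prod_{i=0}^m\frac{n!\,i!}{(n+i)!}$.
\end{proof}

\section{Monotone likelihood ratio}

In this section $m$ is fixed, and $c,C$ are positive constants that depend only on $m$. For $t\in[0,1]$ we put $\tau=\min\{t,1-t\}$.

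\begin{defu}
For $y\in\R^m$ let $q(y)\in\Delta^m$ be the point with $q_i/q_{i-1}=e^{y_i}$ for $1\le i\le m$, and let $V(y)=-\sum_{i=0}^m\log q_i(y)$.
\end{defu}

With $s_i=y_1+\cdots+y_i$ and $s_0=0$ we have $V=(m+1)\log\sum_ie^{s_i}-\sum_is_i$. Therefore
\begin{equation}\label{grad}
\partial_iV=-\sum_{l<i}\big((m+1)q_l-1\big).
\end{equation}
Moreover, $\nabla^2V$ is $m+1$ times the covariance matrix of the indicators $\mathbf 1[I\ge i]$, $1\le i\le m$, where $I$ has law $q(y)$. So it is positive definite and
\begin{equation}\label{hess}
\|\nabla^2V(y)\|\le C\big(1-\max_lq_l(y)\big).
\end{equation}

The vectors $y_j=(\log(E_{ij}/E_{i-1,j}))_{i=1}^m$, $0\le j\le n$, are independent. Integrating out $E_{0j}$ shows that each has density $m!\,e^{-V}$. By Lemma \ref{lem:exp},
\begin{equation}\label{chain}
R(m,n)=(m!)^N\int_{y_0<\cdots<y_n}\exp\Big(-\sum_{j=0}^nV(y_j)\Big)dy_0\cdots dy_n,
\end{equation}
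where the inequalities hold in every coordinate. We first find the curve near which this integral is concentrated.

\begin{defu}
Let $\mathcal H$ be the set of Lipschitz maps $h=(h_1,\ldots,h_m):[0,1]\to[0,\infty)^m$ with $h(0)=h(1)=0$ for which the functions
$$x_i=1+h_{i+1}'-h_i',\qquad 0\le i\le m\qquad(h_0=h_{m+1}=0),$$
are nonnegative almost everywhere. Put
$$F(h)=\int_0^1\Big(\sum_{i=0}^mx_i\log x_i-\sum_{i=1}^m\log h_i\Big)dt.$$
\end{defu}

Note that $\sum_ix_i=m+1$ and $h_i'=\sum_{l<i}(x_l-1)$. Hence $|h_i'|\le m$ and $h_i\le m\tau$.

\begin{lem}\label{lem:min}
The functional $F$ has a unique minimizer $h\in\mathcal H$. On $(0,1)$ the functions $h_i$ and $x_i$ are smooth and positive, and $\varphi_i=\log(x_i/x_{i-1})$ satisfies
\begin{equation}\label{EL}
\varphi_i'=1/h_i,\qquad\nabla V(\varphi)=-h'.
\end{equation}
Furthermore, $c\tau\le h_i\le m\tau$ and
\begin{equation}\label{ends}
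\begin{aligned}
\varphi_i&\le C+\tfrac1m\log\tau,&\quad h_i'&=m+1-i+O(\tau^{1/m})&&\quad(t\le\tfrac12),\\
-\varphi_i&\le C+\tfrac1m\log\tau,&\quad h_i'&=-i+O(\tau^{1/m})&&\quad(t\ge\tfrac12).
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
The map with coordinates $\tilde h_i=t(1-t)/2$ belongs to $\mathcal H$, and it has $\frac12\le\tilde x_i\le\frac32$ and $F(\tilde h)<\infty$. The set $\mathcal H$ is convex and compact in the uniform norm, and uniform convergence in $\mathcal H$ implies weak convergence of the $x_i$ in $L^2$. So $F$ is lower semicontinuous, by convexity for the first sum and by Fatou's lemma for the second. It is strictly convex where it is finite. Thus it has a unique minimizer $h$.

The difference quotients of the integrand of $F$ along $h+\varepsilon(\tilde h-h)$ decrease as $\varepsilon\downarrow0$. Monotone convergence gives
$$\int_0^1\Big(\sum_i(\tilde x_i-x_i)(1+\log x_i)+\sum_i(1-\tilde h_i/h_i)\Big)dt\ge0.$$
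Every summand is bounded above. It follows that $x_i>0$ almost everywhere and that $\tilde h_i/h_i$ is integrable. Since $h_i$ is Lipschitz, it has no zero in $(0,1)$.

Let $A_\delta=\{t\in[\delta,1-\delta]\mid\min_lx_l(t)\ge\delta\}$. Let $\psi$ be Lipschitz, with $\psi(0)=\psi(1)=0$ and $\psi'=0$ outside $A_\delta$. Replacing $h_i$ by $h_i+\varepsilon\psi$ keeps us in $\mathcal H$ for small $|\varepsilon|$. Differentiating at $\varepsilon=0$ and integrating by parts, we get
$$\int_0^1\psi'(t)\Big(\varphi_i(t)-\int_{1/2}^t\frac{ds}{h_i(s)}\Big)dt=0.$$
So the bracket is almost everywhere constant on each $A_\delta$, and hence on $(0,1)$. This is the first equation in \eqref{EL}. The second follows from \eqref{grad} and $x=(m+1)q(\varphi)$. Together they imply smoothness.

Finally, $\varphi_i'\ge1/(m\tau)$ gives the bounds on $\varphi_i$. For $t\le\frac12$ they imply $x_l=O(\tau^{1/m})$ for $l\ge1$, and for $t\ge\frac12$ they imply the same for $l<m$. The estimates of $h_i'$ follow, and with them $h_i\ge c\tau$.
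\end{proof}

For the rest of the section, $h$, $x$ and $\varphi$ refer to the minimizer.

\begin{defu}
\begin{enumerate}
\item[(1)] For $0<t<1$ and $v\in\R^m$ let
$$B_t(v)=V(\varphi(t)+v)-V(\varphi(t))-\nabla V(\varphi(t))\cdot v\ge0.$$
\item[(2)] For $1\le i\le m$ and $1\le j\le n$ let $H_{ij}=Nh_i(j/N)$, and let $\xi_{ij}$ be independent exponential variables of mean one. Define $Y_0,\ldots,Y_n\in\R^m$ by $Y_{\lfloor N/2\rfloor}=\varphi(\frac12)$ and $(Y_j-Y_{j-1})_i=\xi_{ij}/H_{ij}$. For $\zeta\in\R^m$ put
$$D_N(t)=Y_{\lfloor Nt\rfloor}-\varphi(t),\qquad Q_N(\zeta)=N\int_0^1B_t\big(\zeta/\sqrt N+D_N(t)\big)\,dt.$$
\item[(3)] Let $W_1,\ldots,W_m$ be independent two-sided standard Brownian motions. Put
$$G_i(t)=W_i\Big(\int_{1/2}^t\frac{ds}{h_i(s)^2}\Big),\qquad Q(\zeta)=\frac12\int_0^1(\zeta+G)^T\,\nabla^2V(\varphi)\,(\zeta+G)\,dt.$$
\end{enumerate}
\end{defu}

By \eqref{hess} and \eqref{ends} we have $\|\nabla^2V(\varphi)\|\le C\tau^{1/m}$, while $\E|G(t)|^2\le C/\tau$. Hence $Q(\zeta)$ is almost surely finite.

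The next identity is exact. It separates the factors that grow with $n$ from one that will converge.

\begin{lem}\label{lem:id}
For every $n\ge1$,
$$R(m,n)=\Big(\frac{m!}{(m+1)^{m+1}}\exp\int_0^1\sum_ix_i\log x_i\,dt\Big)^N\frac{N^{-m/2}}{\prod_{i,j}H_{ij}}\int_{\R^m}\E e^{-Q_N(\zeta)}d\zeta.$$
\end{lem}
\begin{proof}
Summation by parts gives $h'\cdot\varphi=\sum_i(1-x_i)\log q_i(\varphi)$. Together with \eqref{EL}, this shows that for all $t$ and $y$,
$$V(y)=-\sum_ix_i(t)\log\frac{x_i(t)}{m+1}-h'(t)\cdot y+B_t(y-\varphi(t)).$$
Take $y=y_j$, average over $t\in[j/N,(j+1)/N)$ and sum over $j$. Since $h(0)=h(1)=0$, we obtain
$$\sum_jV(y_j)=-N\int_0^1\sum_ix_i\log\frac{x_i}{m+1}\,dt+\sum_{i,j}H_{ij}(y_j-y_{j-1})_i+N\int_0^1B_t\big(y_{\lfloor Nt\rfloor}-\varphi(t)\big)\,dt.$$
Insert this in \eqref{chain}, and substitute $y_{\lfloor N/2\rfloor}=\varphi(\frac12)+\zeta/\sqrt N$ and $(y_j-y_{j-1})_i=\xi_{ij}/H_{ij}$.
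\end{proof}

The curve $\varphi$ escapes to infinity at both ends. The following estimates show that the ends contribute little to $Q_N$.

\begin{lem}\label{lem:est}
For all $0<t<1$, $v\in\R^m$ and $n\ge1$,
$$B_t(v)\le C\,\frac{|v|^2+|v|^4}{\log^2(1/\tau)},\qquad\E\big(|D_N(t)|^2+|D_N(t)|^4\big)\le\frac C{N\tau}.$$
\end{lem}
\begin{proof}
Put $L=\log(1/\tau)$. If $|v|\le L/(2m)$, then \eqref{hess} and \eqref{ends} give $\|\nabla^2V\|\le C\tau^{1/(2m)}\le C/L^2$ on the segment from $\varphi(t)$ to $\varphi(t)+v$. Otherwise the boundedness of $\nabla^2V$ gives $B_t(v)\le C|v|^2\le C|v|^4/L^2$. This proves the first estimate.

Let $I$ be $(t,\frac12]$ or $(\frac12,t]$, according to the position of $t$. By \eqref{EL}, the $i$th coordinate of $D_N(t)$ is, up to sign,
\begin{equation}\label{split}
\sum_{j/N\in I}\frac{\xi_{ij}-1}{H_{ij}}+\Big(\sum_{j/N\in I}\frac1{Nh_i(j/N)}-\int_I\frac{ds}{h_i(s)}\Big).
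\end{equation}
Since $H_{ij}\ge c\min\{j,N-j\}$, the first sum has variance at most $C/\max\{1,N\tau\}$. Its fourth moment is at most $9$ times its squared variance. The supremum and the total variation of $1/h_i$ on $I$ are $O(1/\tau)$, so the bracket is $O(1/(N\tau))$. When $N\tau<1$, we apply this bound at $\tau=1/N$ and estimate the rest of the integral directly. The bracket is then $O(1+\log\frac1{N\tau})$. Since $(1+\log\frac1s)^4\le C/s$ on $(0,1]$, the second estimate follows.
\end{proof}

\begin{lem}\label{lem:gauss}
As $n\to\infty$,
$$\int_{\R^m}\E e^{-Q_N(\zeta)}d\zeta\to\int_{\R^m}\E e^{-Q(\zeta)}d\zeta\in(0,\infty).$$
\end{lem}
\begin{proof}
Fix $\zeta$ and $0<\delta<\frac12$. On $[\delta,1-\delta]$ the bracket in \eqref{split} is $O(1/N)$ and the weights $N/H_{ij}$ are bounded. By the invariance principle for triangular arrays under Lindeberg's condition \cite{Pro}, $\sqrt ND_N$ converges in distribution to $G$ on this interval. Also, $NB_t(v/\sqrt N)\to\frac12v^T\nabla^2V(\varphi(t))v$ uniformly for $t\in[\delta,1-\delta]$ and bounded $v$. So the part of $Q_N(\zeta)$ that comes from $[\delta,1-\delta]$ converges in distribution to the same part of $Q(\zeta)$.

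By Lemma \ref{lem:est}, the remaining part has expectation at most
$$C_\zeta\int_0^\delta\frac{d\tau}{\tau\log^2(1/\tau)}=\frac{C_\zeta}{\log(1/\delta)},$$
uniformly in $N$. Letting $\delta\to0$, we conclude that $Q_N(\zeta)\to Q(\zeta)$ in distribution. Hence $\E e^{-Q_N(\zeta)}\to\E e^{-Q(\zeta)}>0$.

It remains to control large $\zeta$. For $t\in[\frac14,\frac34]$, positive definiteness and convexity give $B_t(v)\ge c\min\{|v|^2,|v|\}$, and so $NB_t(v/\sqrt N)\ge c(|v|-1)$. Therefore
$$Q_N(\zeta)\ge\frac c2\big(|\zeta+\eta_N|-1\big),\qquad\text{where }\eta_N=2\sqrt N\int_{1/4}^{3/4}D_N(t)\,dt.$$
By Lemma \ref{lem:est}, $\E|\eta_N|^2\le C$. Thus
\begin{equation}\label{tail}
\int_{|\zeta|>T}\E e^{-Q_N(\zeta)}d\zeta\le C\,P[|\eta_N|>T/2]+C\int_{|z|>T/2}e^{-c|z|/2}dz,
\end{equation}
which tends to zero as $T\to\infty$, uniformly in $N$. Bounded convergence on $|\zeta|\le T$ completes the proof.
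\end{proof}

The last ingredient is the product in Lemma \ref{lem:id}.

\begin{lem}\label{lem:prod}
For $1\le i\le m$, as $n\to\infty$,
$$\prod_{j=1}^nH_{ij}\sim N!\,\sqrt{\frac{2\pi}{N\,i(m+1-i)}}\,\exp\Big(N+N\int_0^1\log h_i\,dt\Big).$$
\end{lem}
\begin{proof}
Write $h_i(t)=t(1-t)e^{\psi(t)}$. By \eqref{ends}, $\psi(0)=\log(m+1-i)$, $\psi(1)=\log i$, and $\psi'=O(\tau^{1/m-1})$ is integrable. With $\{\cdot\}$ denoting the fractional part, Euler's summation formula reads
$$\sum_{j=1}^n\psi(j/N)=N\int_0^1\psi\,dt-\frac{\psi(0)+\psi(1)}2+\int_0^1\Big(\{Nt\}-\frac12\Big)\psi'(t)\,dt.$$
The last integral tends to zero by the Riemann--Lebesgue lemma. Now use $\int\psi=2+\int\log h_i$, the identity $\prod_{j=1}^nj(1-j/N)=(N!)^2/N^{N+1}$, and Stirling's formula.
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $m\ge1$ and put
$$\lambda_m=\frac{m!}{(m+1)^{m+1}}\exp\Big(\min_{\mathcal H}F-m\Big),\qquad\kappa_m=\frac{m!}{(2\pi)^{m/2}}\int_{\R^m}\E e^{-Q(\zeta)}d\zeta.$$
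These constants are positive and finite, and as $n\to\infty$,
$$P[X_0,\ldots,X_m\textnormal{ are pairwise MLR comparable}]\sim(m+1)!\,\kappa_m\frac{\lambda_m^{\,n+1}}{((n+1)!)^m}.$$
\end{theorem}
\begin{proof}
Insert Lemmas \ref{lem:gauss} and \ref{lem:prod} in Lemma \ref{lem:id}. The powers of $N$ cancel, and $\prod_{i=1}^m\sqrt{i(m+1-i)}=m!$.
\end{proof}

\begin{rem}
For $m=1$, comparison with the formula of \cite{Fri} gives $\kappa_1=\lambda_1=1$. By Lemma \ref{lem:exp}, the theorem also covers many points in a fixed simplex: for fixed $n$ and $m\to\infty$, the probability of pairwise MLR comparability is asymptotic to $\kappa_n\lambda_n^{m+1}/((m+1)!)^{n-1}$.
\end{rem}

\section{Monotone likelihood ratio in large matrices}

We now let both parameters grow, as they do for a transition matrix with many states. By Lemma \ref{lem:exp},
\begin{equation}\label{cone}
R(m,n)=\int_{\Omega}\exp\sum_{i,j}(y_{ij}-e^{y_{ij}})\,dy,\qquad\Omega=\{y\mid\square y_{ij}>0\text{ for all }i,j\ge1\}.
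\end{equation}
As coordinates on $\Omega$ we use the $m+n+1$ entries of the first row and column, together with the $mn$ numbers $\square y_{ij}$. This change of variables preserves volume. We shall also use the inequalities $y-e^y\le-|y|$ and $xy-e^y\le x\log x-x$ for $x\ge0$.

\begin{defu}
Let $\mathcal U$ be the set of functions $u(s,t)=a(s)+b(t)+\int_0^s\int_0^tw$ on $[0,1]^2$, where $a,b$ are continuous and $w$ is measurable and lies between two positive constants. Put
$$J(u)=\int_{[0,1]^2}(1+\log w+u-e^u),\qquad\Lambda=\exp\sup_{\mathcal U}J.$$
\end{defu}

\begin{lem}
It holds that $7<\Lambda<23$.
\end{lem}
\begin{proof}
Let $M=\int e^{12(s-1/2)(t-1/2)}=\sum_{j\ge0}\frac{9^j}{(2j+1)(2j+1)!}<1.66$. The function $u=12(s-\frac12)(t-\frac12)-\log M$ has $J(u)=\log(12/M)>\log7$.

For the upper bound let $g=s(1-s)t(1-t)$ and $x=1+(1-2s)(1-2t)$. Fubini's theorem gives $\int(x-1)u=\int gw$ for every $u\in\mathcal U$. Integrate the sum of the inequalities $1+\log w\le gw-\log g$ and $u-e^u\le-(x-1)u+x\log x-x$. This gives
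$$J(u)\le3+\int x\log x\le3+\int(x-1)^2=\frac{28}9<\log23.\qedhere$$
\end{proof}

\begin{lem}\label{lem:up}
For all $m,n\ge1$ and $0<\varepsilon\le\frac12$,
$$\log R(m,n)\le mn\log\frac{\Lambda}{mn}+6\varepsilon mn+(m+n+1)\log\frac2\varepsilon.$$
\end{lem}
\begin{proof}
The function
$$\Psi(y)=\sum_{i,j\ge1}(1+\log\square y_{ij})+\sum_{i,j\ge0}(y_{ij}-e^{y_{ij}})$$
tends to $-\infty$ at infinity and at the boundary of $\Omega$. So it has a maximizer $y^*$. Put $x_{ij}=e^{y^*_{ij}}$ and $H_{ij}=1/\square y^*_{ij}$. The vanishing of the gradient says that
$$\sum(x_{ij}-1)y_{ij}=\sum H_{ij}\square y_{ij}\quad\text{for every array }y.$$
Taking $y=y^*$ gives $\Psi(y^*)=\Sigma-\sum\log H_{ij}$, where $\Sigma=\sum(x_{ij}\log x_{ij}-x_{ij})\ge-4mn$. For general $y$ it gives $\sum(y_{ij}-e^{y_{ij}})\le\Sigma-\sum H_{ij}\square y_{ij}$. Consequently
$$\sum(y_{ij}-e^{y_{ij}})\le(1-\varepsilon)\Big(\Sigma-\sum H_{ij}\square y_{ij}\Big)-\varepsilon\sum_{ij=0}|y_{ij}|,$$
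where the last sum runs over the first row and column. Integrating in \eqref{cone}, we obtain
$$\log R(m,n)\le\Psi(y^*)-\varepsilon\Sigma-mn\log(1-\varepsilon)+(m+n+1)\log\frac2\varepsilon.$$
The two middle terms add up to at most $6\varepsilon mn$.

Let $u\in\mathcal U$ be the piecewise bilinear function with $u(i/m,j/n)=y_{ij}^*$. On each cell of the grid, $w=mn\,\square y^*_{ij}$. The function $y-e^y$ is concave and negative, so $mn\int(u-e^u)\ge\sum(y^*_{ij}-e^{y^*_{ij}})$. Hence $\Psi(y^*)\le mn(J(u)-\log(mn))$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:low}
For every $u\in\mathcal U$,
$$\liminf_{\min\{m,n\}\to\infty}\Big(\frac{\log R(m,n)}{mn}+\log(mn)\Big)\ge J(u).$$
\end{lem}
\begin{proof}
Put $u_{ij}=u(i/m,j/n)$ and $\mu_{ij}=\square u_{ij}$, which is the integral of $w$ over a cell. Then $\mu_{ij}=O(1/(mn))$, and $\sum\log(mn\,\mu_{ij})\ge mn\int\log w$ by Jensen's inequality.

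Fix $\varepsilon>0$ and choose a random $y\in\Omega$ with independent coordinates. The entries of the first row and column are uniform on $[u_{ij}-\varepsilon,u_{ij}+\varepsilon]$, and $\square y_{ij}$ is exponential with mean $\mu_{ij}$. Jensen's inequality, applied to \eqref{cone} with respect to this law, gives
$$\log R(m,n)\ge(m+n+1)\log(2\varepsilon)+\sum(1+\log\mu_{ij})+\sum\E(y_{ij}-e^{y_{ij}}).$$
Now $y_{ij}=y_{i0}+y_{0j}-y_{00}+\sum_{a\le i,\,b\le j}\square y_{ab}$, so $\E y_{ij}=u_{ij}$. Since $e^{-\mu}/(1-\mu)\le e^{\mu^2}$ for $0\le\mu\le\frac12$, we also have $\E e^{y_{ij}}\le\exp(u_{ij}+3\varepsilon+O(1/(mn)))$. The lower limit is therefore at least $\int(1+\log w+u-e^{u+3\varepsilon})$. Let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{thm:both}
As $\min\{m,n\}\to\infty$, with no restriction on the ratio $m/n$,
$$P[X_0,\ldots,X_m\textnormal{ are pairwise MLR comparable}]=(m+1)!\,\Big(\frac{\Lambda+o(1)}{mn}\Big)^{mn}.$$
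Moreover, $m\lambda_m^{1/m}\to\Lambda/e$ as $m\to\infty$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:low} and Lemma \ref{lem:up} with $\varepsilon=1/\min\{m,n\}$ show that $mn\,R(m,n)^{1/(mn)}\to\Lambda$. For fixed $m$ and $n\to\infty$, the same quantity tends to $em\lambda_m^{1/m}$ by Theorem \ref{thm:fixed}. This gives the second statement.
\end{proof}

\section{Total positivity of higher order}

A matrix is called $\mathrm{TP}_k$ if all its minors of order at most $k$ are positive. Up to a null set, two points are MLR ordered exactly when they form a $\mathrm{TP}_2$ matrix. With more points there are larger minors, and each order gives another extension of Fried's question.

\begin{defu}
Let $1\le r\le\min\{m,n\}$. Let $R_r(m,n)$ be the probability that the matrix with rows $X_0,\ldots,X_m$, or equivalently $E$, is $\mathrm{TP}_{r+1}$. Put
$$\ell_{ij}=\min\{i,j,r\},\qquad K=\sum_{i,j}\ell_{ij}=\sum_{k=1}^r(m+1-k)(n+1-k),\qquad\rho=\frac{r^2}{mn}.$$
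For a matrix $A=(a_{ij})$, let $M^k_{ij}$ be the minor on $k$ consecutive rows and columns with lower right corner $(i,j)$, and let $M^0_{ij}=1$.
\end{defu}

Thus $R_1=R$. Since $m+1-k\ge m(r+1-k)/r$, and likewise for $n$, we have $K\ge mnr/3$. The number $d=(m+1)(n+1)$ of entries satisfies $d\le4mn\le4K$.

We use two classical facts; see \cite{FJ}. Fekete's criterion says that $A$ is $\mathrm{TP}_{r+1}$ if all $M^k_{ij}$ with $k\le r+1$ are positive. The Desnanot--Jacobi identity says that
\begin{equation}\label{DJ}
M^k_{ij}M^k_{i-1,j-1}=M^k_{i-1,j}M^k_{i,j-1}+M^{k+1}_{ij}M^{k-1}_{i-1,j-1}.
\end{equation}
For a $\mathrm{TP}_{r+1}$ matrix and $1\le k\le\ell_{ij}$, put $g^k_{ij}=M^{k+1}_{ij}M^{k-1}_{i-1,j-1}/(M^k_{ij}M^k_{i-1,j-1})$. Then \eqref{DJ} and telescoping give
\begin{equation}\label{tel}
\square\log M^k_{ij}=-\log(1-g^k_{ij})\ge g^k_{ij},\qquad\frac{M^{k+1}_{ij}}{M^k_{i-1,j-1}}=a_{ij}g^1_{ij}\cdots g^k_{ij}.
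\end{equation}
The following coordinates are a truncated form of the initial minors of Gasca and Pe\~na \cite{GP}.

\begin{lem}\label{lem:piv}
The numbers $p_{ij}=M^{\ell_{ij}+1}_{ij}/M^{\ell_{ij}}_{i-1,j-1}$ define a volume preserving bijection from the $\mathrm{TP}_{r+1}$ matrices onto $(0,\infty)^d$.
\end{lem}
\begin{proof}
The difference $p_{ij}-a_{ij}$ depends only on entries that precede $(i,j)$ lexicographically. So the map is injective and has Jacobian one. Given positive $p_{ij}$, construct the entries in this order. If all earlier minors $M^k$ with $k\le r+1$ are positive, then $M^{\ell_{ij}+1}_{ij}>0$, and \eqref{DJ} gives $M^k_{ij}>0$ for $k=\ell_{ij},\ldots,1$ in turn. Fekete's criterion completes the proof.
\end{proof}

\begin{lem}\label{lem:tpup}
It holds that $R_r(m,n)\le(e^{34}\rho)^K$.
\end{lem}
\begin{proof}
For a $\mathrm{TP}_{r+1}$ matrix put $z^k_{ij}=\log(g^k_{ij}/\rho)$ and $Z=\sum|\log a_{ij}|+\sum|z^k_{ij}|$. For $1\le k\le r$ and $i,j\ge k-1$, the second formula in \eqref{tel} gives
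$$f^k_{ij}:=\log M^k_{ij}-\binom k2\log\rho=\sum_{s=0}^{k-1}\Big(\log a_{i-s,j-s}+\sum_{t=1}^{k-1-s}z^t_{i-s,j-s}\Big).$$
Hence $\sum_{i,j}|f^k_{ij}|\le rZ$.

For fixed $k$ let $b_i=\min\{i+1-k,m+1-i\}$ and $b'_j=\min\{j+1-k,n+1-j\}$. These sequences have increments of modulus at most one and vanish at both ends. Summation by parts in both indices gives
$$\sum_{i,j\ge k}b_ib_j'g^k_{ij}\le\sum_{i,j\ge k}b_ib_j'\square f^k_{ij}\le\sum_{i,j}|f^k_{ij}|\le rZ.$$
Since $\log x\le x$, we have
$$\max\{z^k_{ij},0\}\le\frac{b_ib_j'g^k_{ij}}{4r^2}+\log\frac{4mn}{b_ib_j'}.$$
Also $\sum_{i=k}^m\log(m/b_i)\le2\log(m^m/m!)\le2m$, and likewise for $b'$. Summing over $i,j,k$, we get
$$\sum\max\{z^k_{ij},0\}\le Z/4+K\log4+4mnr\le Z/4+14K.$$
Thus $\sum z^k_{ij}\le Z/2+28K-\sum|z^k_{ij}|$.

Put $v_{ij}=\log(p_{ij}/\rho^{\ell_{ij}})=\log a_{ij}+\sum_kz^k_{ij}$. Using $\log a-a\le-|\log a|$, we obtain
$$\sum(v_{ij}-a_{ij})\le28K-Z/2\le28K-\tfrac12\sum|v_{ij}|.$$
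By Lemma \ref{lem:piv}, $R_r(m,n)=\rho^K\int\exp\sum(v_{ij}-a_{ij})\,dv\le\rho^Ke^{28K}4^d\le(e^{34}\rho)^K$.
\end{proof}

\begin{lem}\label{lem:tplow}
It holds that $R_r(m,n)\ge(e^{-126}\rho)^K$.
\end{lem}
\begin{proof}
We perturb the matrix $A^0=(e^{\alpha ij})$, where $\alpha=r/(100mn)$. Its minor of order $k$ with upper left corner $(i,j)$ is $\exp(\alpha kij+\alpha\binom k2(i+j))$ times a positive Vandermonde determinant that depends only on $k$. So $A^0$ is $\mathrm{TP}_{r+1}$, and by \eqref{tel},
$$g^k_{ij}(A^0)=\beta_k:=1-e^{-\alpha k}\in[\alpha k/2,\ \rho/100].$$
Using $\ell!\ge r^\ell e^{-r}$, we get $p_{ij}(A^0)\ge\ell_{ij}!\,(\alpha/2)^{\ell_{ij}}\ge e^{-r}(\rho/200)^{\ell_{ij}}$.

For a $\mathrm{TP}_{r+1}$ matrix $A$ put
$$\sigma^k_{ij}=\log\frac{M^k_{ij}(A)}{M^k_{ij}(A^0)},\qquad\theta^k_{ij}=\sigma^{k+1}_{ij}+\sigma^{k-1}_{i-1,j-1}-\sigma^k_{i-1,j}-\sigma^k_{i,j-1}.$$
By \eqref{DJ}, $\square\sigma^k_{ij}=\log(1+\beta_k(e^{\theta^k_{ij}}-1))$. Differentiating in $\theta$ shows that
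\begin{equation}\label{lip}
|\square\sigma^k_{ij}|\le\frac{e\rho}{100}|\theta^k_{ij}|\quad\text{whenever }|\theta^k_{ij}|\le1.
\end{equation}
Let $\nu_{ij}=\sigma^{\ell_{ij}+1}_{ij}$ if $\ell_{ij}<r$, and $\nu_{ij}=\theta^r_{ij}$ otherwise. Then $\nu_{ij}-\log p_{ij}$ depends only on earlier entries. By Lemma \ref{lem:piv}, $A\mapsto\nu$ is a bijection onto $\R^d$ and $dA=\prod p_{ij}\,d\nu$.

Let $\eta=e^{-2r}/24$ and $\omega_{ij}=(1+r/m)^i(1+r/n)^j\le e^{2r}$. Suppose that all $|\nu_{ij}|\le\eta$. We claim that
\begin{equation}\label{claim}
|\sigma^k_{ij}|\le6\eta\,\omega_{ij}\qquad(1\le k\le r,\ i,j\ge k-1).
\end{equation}
We use induction on $i+j$ and, for fixed $(i,j)$, downward induction on $k$. If $\min\{i,j\}=k-1$, then $\sigma^k_{ij}=\nu_{ij}$. Otherwise
$$\sigma^k_{ij}=\nu_{k-1,j}+\nu_{i,k-1}-\nu_{k-1,k-1}+\sum_{a=k}^i\sum_{b=k}^j\square\sigma^k_{ab}.$$
In this sum $|\theta^k_{ab}|\le24\eta\,\omega_{ab}\le1$. For $k<r$ this is the induction hypothesis, and for $k=r$ it holds because $\theta^r_{ab}=\nu_{ab}$. Summing two geometric series gives $\sum_{a\le i,\,b\le j}\omega_{ab}\le4\omega_{ij}/\rho$. Now \eqref{lip} yields $|\sigma^k_{ij}|\le3\eta+\frac{96e}{100}\eta\,\omega_{ij}\le6\eta\,\omega_{ij}$, which proves \eqref{claim}.

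It follows that $|\sigma^k_{ij}|\le\frac14$ for $k\le r$, and that $|\sigma^{r+1}_{ij}|\le1$. Hence $a_{ij}\le e^{1/4+r/100}\le e^r$ and $p_{ij}\ge e^{-2-r}(\rho/200)^{\ell_{ij}}$. The matrices $e^{-r}A$ obtained in this way are $\mathrm{TP}_{r+1}$ and have entries at most one, so the density of $E$ on them is at least $e^{-d}$. Therefore
$$R_r(m,n)\ge\big(e^{-1}\cdot e^{-r}\cdot2\eta\cdot e^{-2-r}\big)^d\Big(\frac\rho{200}\Big)^K\ge e^{-40mnr}\Big(\frac\rho{200}\Big)^K\ge(e^{-126}\rho)^K.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:tp}
There are absolute constants $c,C>0$ such that for all $1\le r\le\min\{m,n\}$,
$$\Big(\frac{c\,r^2}{mn}\Big)^K\le R_r(m,n)\le\Big(\frac{C\,r^2}{mn}\Big)^K,\qquad K=\sum_{k=1}^r(m+1-k)(n+1-k).$$
In particular, $(c/(mn))^{mn}\le R(m,n)\le(C/(mn))^{mn}$ for all $m,n\ge1$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:tpup} and \ref{lem:tplow}.
\end{proof}

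\end{document}
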